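# Toric Gaussian Models Spanned by Rank-One Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the linear Gaussian models spanned by rank-one matrices whose variety of inverses is toric in some linear coordinates, and we compute their reciprocal maximum likelihood degrees. Among the connected models of this kind, the reciprocal likelihood equations are log-linear exactly for Brownian motion tree models in which some vertices may be replaced by full matrix blocks. As a consequence, the Gaussian graphical model of a connected graph is toric in some linear coordinates if and only if the graph is a block graph.

## 1. Introduction

Let $v_1,\dots,v_r$ be nonzero vectors spanning $E=\mathbb C^n$. For $x,y\in E$ write $xy=\frac12(xy^\top+yx^\top)$. For subspaces $U,U'$, let $UU'$ be the span of the products $xy$ with $x\in U$ and $y\in U'$, and put $\mathbb S(U)=UU$. We call
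$$\mathcal L=\operatorname{span}\{v_1^2,\dots,v_r^2\}\subseteq\mathbb S(E)$$
a *rank-one model*. It is *connected* if there is no nontrivial splitting $E=E_1\oplus E_2$ with $\mathcal L\subseteq\mathbb S(E_1)\oplus\mathbb S(E_2)$. For real $v_i$, the positive definite matrices in $\mathcal L$ form a linear Gaussian covariance model.

The motivating example is Brownian motion on a tree $T$ with leaves $0,\dots,n$ and no vertices of degree two. Put $e_0=-(e_1+\dots+e_n)$ and $e_I=\sum_{i\in I}e_i$. Removing an internal vertex $w$ splits the leaves into branches $I$. The corresponding vectors $e_I$ form a *circuit*, that is, a minimal linearly dependent set. Denote its span by $W_w$. The Brownian motion tree model $\mathcal L_T$ is spanned by the matrices $e_I^2$, over all internal vertices and all their branches.

Let $\mathcal L^{-1}$ be the Zariski closure of the set of inverses of matrices in $\mathcal L$. The *reciprocal maximum likelihood degree* $\operatorname{rmld}(\mathcal L)$ counts the complex critical points of $\log\det\Sigma-\operatorname{tr}(S^{-1}\Sigma)$ on $\mathcal L$ for generic $S$. These correspond to the invertible $K\in\mathcal L^{-1}$ with $K-S^{-1}\in\mathcal L^\perp$.

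Sturmfels, Uhler and Zwiernik [12] found linear coordinates in which $\mathcal L_T^{-1}$ is toric. Boege, Coons, Eur, Maraj and Röttger [2] showed that these coordinates also turn the critical equations into the likelihood equations of the discrete toric model, and deduced a product formula for $\operatorname{rmld}(\mathcal L_T)$. We determine which rank-one models share each of these two properties.

**Definition 1.1.** The model $\mathcal L$ is *toric* if, in some linear coordinates $\mathbf p=(p_j)$ on the symmetric matrices, $\mathcal L^{-1}$ is the closure of the image of a map $\mathbf t\mapsto(c_j\mathbf t^{\mathbf a_j})_j$. Here the $c_j$ are constants and the $\mathbf a_j$ are the columns of an integer matrix $A$. The model is *log-linear* if these data can be chosen so that also $\mathcal L^\perp=\{A\mathbf p=0\}$.

**Remark 1.2.** One may also read $\mathcal L$ as a space of concentration matrices. Then $\mathcal L^{-1}$ is the variety of covariance matrices and rmld is the ordinary ML-degree. In this reading, rank-one models include all Gaussian graphical models. They also include the *Laplacian models*, which consist of the weighted Laplacians of a fixed graph and underlie Hüsler–Reiss graphical models.

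Two kinds of pieces appear in our answer. A *full block* is a space $\mathbb S(W)$ with $\dim W\ge2$. A *star block* is $\operatorname{span}\{z_0^2,\dots,z_d^2\}$, where $z_0,\dots,z_d$ is a circuit spanning a space $W$ of dimension $d\geq3$. It is the model of a star tree.

We say that $\mathcal L_1+\mathcal L_2$ is *glued* from rank-one models $\mathcal L_i\subseteq\mathbb S(E_i)$ at the *joint* $z$ if $E_1\cap E_2=\mathbb Cz\neq0$ and $z^2\in\mathcal L_1\cap\mathcal L_2$. Joints are taken up to scaling. A *block tree* is a model built from blocks by repeated gluing.

**Definition 1.3.** A block of a block tree is *open* if it is full and its joints are linearly independent. It is *closed* if it is a star block, or a full block $\mathbb S(W)$ whose joints form a circuit spanning $W$. The block tree is *admissible* if

1. every block is open or closed, and
2. every joint of a closed block lies in exactly two blocks.

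**Theorem 1.4.** *A connected rank-one model $\mathcal L$ with $n\ge2$ is toric if and only if it is an admissible block tree. In that case*
$$\operatorname{rmld}(\mathcal L)=\prod_{\text{star blocks}}\big(2^{\dim W}-\dim W-1\big).$$

A disconnected rank-one model is toric exactly when its connected summands are (Remark 5.3). For a set $F$ of internal vertices of $T$, define the *filled tree model* $\mathcal L_{T,F}=\mathcal L_T+\sum_{w\in F}\mathbb S(W_w)$.

**Theorem 1.5.** *A connected rank-one model with $n\geq2$ is log-linear if and only if it is a filled tree model in some basis of $E$.*

For graphs, Theorem 1.4 takes the following form. A *block graph* is a graph whose 2-connected components are complete.

**Corollary 1.6.** *(a) The Gaussian graphical model of a connected graph is toric if and only if the graph is a block graph.*

*(b) The Laplacian model of a 2-connected simple graph is toric if and only if the graph is built from cycles of length at least four and complete graphs on at least three vertices, by repeatedly gluing along one edge, subject to two conditions:*

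- *in each complete piece, the glued edges form a forest or a Hamiltonian cycle;*
- *an edge shared by three or more pieces lies only in complete pieces whose glued edges form a forest.*

For example, the graphical model of the claw $K_{1,3}$ is toric but not log-linear. A block $\mathbb S(\mathbb C^2)$ with four full blocks attached at four distinct joints has reciprocal ML-degree one, yet it is not toric.

Misra and Sullivant [10] proved that block graphs have toric vanishing ideals. Toric colored models were constructed in [3, 4], and colored graphical models with binomial ideals in the standard coordinates were characterized in [1]. For arbitrary linear coordinates, Maraj and Pal [9] and Kahle and Vill [8] developed Lie algebra methods that test one model at a time. We know of no earlier classification in arbitrary coordinates, even for graphical models. Our results do not cover spaces that are not spanned by rank-one matrices, such as general colored models.

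The proof has four steps. In Section 2 we show that a general hyperplane section of a connected toric rank-one model has a linear space as its inverse. This forces additional rank-one matrices into the model. In Section 3 we deduce that the model is a block tree. In Section 4 we recover toric coordinates from vanishing $2\times2$ minors, which gives admissibility. In Section 5 we construct the parametrizations and prove the main theorems.

## 2. General Hyperplane Sections

In Sections 2–4, $\mathcal L$ is a connected rank-one model with $n\ge2$. We put
$$m=\dim\mathcal L,\qquad Y=\mathcal L^{-1},\qquad X=\{v\in E\mid v^2\in\mathcal L\}.$$
We view $K\in Y$ as a bilinear form on $E$. Thus $xy\in\mathbb S(E)$ is the linear function $K\mapsto K(x,y)$. For $u\in E^*$, let $u^2$ be the form $u(x)u(y)$.

Consider a finite family $\Theta$ of nonzero vectors whose space of linear relations is two-dimensional. The coefficient of each $v\in\Theta$ is a linear form on that space. We call $\Theta$ a *theta* if these forms are nonzero and divide $\Theta$ into $k\ge3$ proportionality classes $P_1,\dots,P_k$. Equivalently, the matroid of $\Theta$ is connected of nullity two. After rescaling the vectors, the relations are
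$$\sum_{i=1}^k(\alpha+\beta a_i)\,g_i=0\quad(\alpha,\beta\in\mathbb C),\qquad g_i=\sum_{v\in P_i}v,\tag{1}$$
with distinct numbers $a_i$. Each $P_i$ is independent, and the circuits of $\Theta$ are the sets $\Theta\setminus P_i$. The *core* of $\Theta$ is $G=\operatorname{span}(g_1,\dots,g_k)$, which has dimension $k-2$.

**Theorem 2.1.** *If $\mathcal L$ is toric, then $X$ contains the core of every theta in $X$.*

Three lemmas lead up to the proof. For general $u\in E^*$, set $H=\ker u$ and
$$\mathcal L_u=\{\Sigma\in\mathcal L\mid \Sigma u=0\}=\mathcal L\cap\mathbb S(H).$$
The map $\Sigma\mapsto\Sigma u$ sends $\mathcal L$ onto $E$, so $\dim\mathcal L_u=m-n$. For an independent set $P$ with sum $g$, put
$$D_P=\sum_{v\in P}\frac{v^2}{u(v)}-\frac{g^2}{u(g)}.$$
This matrix kills $u$ and has rank at least $|P|-1$. Its column space is therefore $H\cap\operatorname{span}P$.

**Lemma 2.2.** *Let $W\ne0$ be spanned by vectors of $X$. For general $u$, some element of $\mathcal L_u$ has nondegenerate image in $\mathbb S(H/(H\cap W))$.*

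*Proof.* We use downward induction on $\dim W$, starting from the trivial case $W=E$. If $W\neq E$, then by connectedness the span of $X\setminus W$ meets $W$ nontrivially. Choose a minimal $P\subseteq X\setminus W$ with this property. Then $P$ is independent and, after rescaling, $W\cap\operatorname{span}P$ is spanned by the sum $g$ of $P$.

Write $g=\sum w_i$ with nonzero $w_i\in X\cap W$. The matrix
$$B=\sum_{v\in P}\frac{v^2}{u(v)}-\sum_i\frac{w_i^2}{u(w_i)}$$
lies in $\mathcal L_u$. Modulo $H\cap W$ we have $w_i\equiv u(w_i)g/u(g)$, and hence $B\equiv D_P$. So the image of $B$ has column space $(H\cap W')/(H\cap W)$, where $W'=W+\operatorname{span}P$. If $B'$ is the element given by induction for $W'$, then $B+\varepsilon B'$ works for small $\varepsilon\neq0$. ∎

Taking $\dim W=1$ shows that $\mathcal L_u$ contains nondegenerate elements of $\mathbb S(H)$. Thus $\mathcal L_u^{-1}$ is defined, as a variety of forms on $H$. The passage from linearity to products in the next lemma is Jensen's observation [7] that a linear space with linear inverse is a Jordan algebra.

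**Lemma 2.3.** *The variety $Y$ contains $u^2$ for every $u\in E^*$, so it lies in no hyperplane. If $\mathcal L$ is toric and $u$ is general, then $\mathcal M=\mathcal L_u^{-1}$ is a linear space, and $BMB\in\mathcal L_u$ for all $B\in\mathcal L_u$ and $M\in\mathcal M$.*

*Proof.* Let $u$ be general and choose $z\in X$ with $u(z)=1$. For nondegenerate $B\in\mathcal L_u$, the splitting $E=\mathbb Cz\oplus H$ gives
$$(z^2+B/\varepsilon)^{-1}=u^2+\varepsilon B^{-1},\tag{2}$$
where $B^{-1}$ is extended to $E$ with $z$ in its kernel. Letting $\varepsilon\to0$ proves the first assertion.

Suppose that $\mathcal L$ is toric. All toric coordinates of a general $u^2$ are nonzero. Hence $u^2$ lies in the dense torus orbit and is a smooth point of $Y$. The tangent space there has dimension $m$. It contains the $n$-dimensional tangent space of the variety of squares, which is the kernel of restriction to $H$. Its restriction to $H$ is therefore a linear space of dimension $m-n$. By (2) this space contains $\mathcal M$, which also has dimension $m-n$, so the two are equal.

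Differentiating inversion at a nondegenerate $B$ now gives $B^{-1}\mathcal L_uB^{-1}=\mathcal M$. By continuity, $B\mathcal MB\subseteq\mathcal L_u$ for every $B\in\mathcal L_u$. ∎

The third lemma uses the known description of linear spaces on toric varieties by Cayley structures [6]. We include the short argument for lines.

**Lemma 2.4.** *If $\mathcal L$ is toric, then $X$ contains the span of each of its irreducible subvarieties.*

*Proof.* Let $Z\neq\{0\}$ be such a subvariety, and let $K\in Y$ be general. The dense orbit is cut out by the equations $\prod_j(p_j/p_j(K))^{b_j}=1$ for integer vectors $\mathbf b\in\ker A$. Here $\sum b_j=0$, because $Y$ is a cone.

A line in $Y$ through $K$ has coordinates $p_j(K)(1+\tau\lambda_j)$, and so $\prod_j(1+\tau\lambda_j)^{b_j}=1$ identically in $\tau$. Thus each $\mathbf b$ sums to zero over each level set of $j\mapsto\lambda_j$. Rescaling the coordinates of $K$ independently on these level sets gives a linear space in $Y$ that contains the line. Only finitely many linear spaces arise in this way.

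For $z\in Z$, the line $K+\tau(Kz)^2$ lies in $Y$ by the Sherman–Morrison formula. As $Z$ is irreducible, one of our linear spaces contains all these lines. Hence $K+\tau KBK\in Y$ for $B=z^2+z'^2$ with $z,z'\in Z$. The coefficient of $\tau^2$ in its inverse is $BKB$, which must lie in $\mathcal L$. It follows that $K(z,z')\,zz'\in\mathcal L$.

Since $Y$ lies in no hyperplane and $K$ is general, $K$ does not vanish identically on $Z\times Z$. Therefore $zz'\in\mathcal L$ for all $z,z'\in Z$. ∎

*Proof of Theorem 2.1.* Let $\Theta\subseteq X$ be a theta, scaled as in (1), and let $u$ be general. Define
$$\gamma(x)=\sum_{i=1}^k\frac{g_i}{x-a_i}.$$
By (1), $\gamma(x)=O(x^{-3})$ at infinity. So $\gamma(x)\prod(x-a_i)$ is a polynomial of degree at most $k-3$. Its values span $G$, so its $k-2$ coefficients form a basis of $G$. Consequently $u(\gamma(x))$ has $k-3$ simple roots $x_j$, which are general, and the vectors $\gamma(x_j)$ form a basis of $H\cap G$.

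The function $(\alpha+\beta x)\gamma(x)^2/u(\gamma(x))$ is $O(x^{-2})$ at infinity, so its residues sum to zero. This gives
$$B_{\alpha,\beta}:=\sum_i(\alpha+\beta a_i)\sum_{v\in P_i}\frac{v^2}{u(v)}
=\sum_i(\alpha+\beta a_i)D_{P_i}-\sum_j(\alpha+\beta x_j)\frac{\gamma(x_j)^2}{u(\gamma'(x_j))}.\tag{3}$$
These matrices lie in $\mathcal L_u$. The column spaces of the $D_{P_i}$ and the $\gamma(x_j)^2$ span $H'=H\cap\operatorname{span}\Theta$. Their dimensions add up to $|\Theta|-3=\dim H'$, so their sum is direct. In particular, $B_0=B_{1,0}$ is nondegenerate in $\mathbb S(H')$.

By Lemma 2.2, choose $B'\in\mathcal L_u$ that is nondegenerate modulo $H'$. The Schur complement formula shows that the restriction of $(B_0+\varepsilon B')^{-1}$ to $H'$ tends to $B_0^{-1}$ as $\varepsilon\to0$. By Lemma 2.3 and polarization, $\mathcal L\cap\mathbb S(H')$ is closed under
$$(B,C)\mapsto BB_0^{-1}C+CB_0^{-1}B.$$
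Hence $\mathcal L$ contains, for every $s\geq0$,
$$B_0\big(B_0^{-1}B_{0,1}\big)^s=\sum_ia_i^sD_{P_i}-\sum_jx_j^s\frac{\gamma(x_j)^2}{u(\gamma'(x_j))}.$$
The numbers $a_i,x_j$ are distinct, so each $D_{P_i}$ and each $\gamma(x_j)^2$ lies in $\mathcal L$.

From $D_{P_i}\in\mathcal L$ we get $g_i\in X$, which settles the case $k=3$. If $k\ge4$, the roots $x_j$ take infinitely many values as $u$ varies. So the whole curve $\gamma$ lies in $X$, and Lemma 2.4 gives $G\subseteq X$. ∎

## 3. Block Trees

This section turns the closure property of Theorem 2.1 into a decomposition of the model.

**Theorem 3.1.** *If $X$ contains the core of every theta in $X$, then $\mathcal L$ is a block tree.*

We need Tutte's path theorem. A set of circuits of a matroid is a *linear subclass* if, whenever two of its members have a union of nullity two, it contains every circuit in that union.

**Theorem 3.2** ([15]). *In a finite connected matroid, any two circuits outside a linear subclass are joined by a sequence of circuits outside that subclass in which consecutive terms have a connected union of nullity two.*

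*Proof of Theorem 3.1.* We induct on $n$. Here a *plane* is a two-dimensional subspace. A plane that contains three pairwise independent vectors of $X$ lies in $X$.

*Step 1: If subspaces $W,W'\subseteq X$ share a plane $L$, then $W+W'\subseteq X$.* Take $x\in W\setminus W'$ and $x'\in W'\setminus W$. Choose three general vectors in $L+\mathbb Cx$ and three in $L+\mathbb Cx'$. Any four of these six vectors are independent. They therefore form a theta with six classes, whose core is their four-dimensional span. Thus $x+x'\in X$.

*Step 2: Finding one block.* If $X$ contains a plane, let $W$ be a maximal subspace of $X$ containing it. Then $\mathbb S(W)\subseteq\mathcal L$ is a full block.

Otherwise, let $C\subseteq X$ be a smallest circuit with at least three elements. It exists by connectedness, and $|C|\ge4$. Put $W=\operatorname{span}C$. Suppose that $x\in X\cap W$ is not a multiple of a member of $C$. Then $C\cup\{x\}$ is a theta, and it has exactly three classes $P_1,P_2,\{x\}$ because $X$ contains no plane. Both $P_i\cup\{x\}$ are circuits with at least three elements. They are then smaller than $C$, a contradiction. So the squares of $X\cap W$ span a star block.

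*Step 3: The rest attaches at single points.* Divide $X\setminus W$ into the connected components $Q_s$ of its matroid in $E/W$, and put $E_s=\operatorname{span}Q_s$. The images of the $E_s$ form a direct sum decomposition of $E/W$. By connectedness, $E_s\cap W\ne0$.

Let $P\subseteq Q_s$ be a circuit modulo $W$. Scale its vectors so that their sum $g(P)$ lies in $W$. The vectors $g(P)$ span $E_s\cap W$, and we claim that they lie in $X$. This is clear for a full block. For a star block with $g(P)\neq0$, the set $C\cup P$ is a theta having $P$ as a class, so $g(P)$ lies in its core.

Suppose that $g(P)$ and $g(P')$ are independent for two such circuits in $Q_s$. Enlarge $P\cup P'$ to a finite subset of $Q_s$ that is connected modulo $W$. Its circuits with $g=0$ form a linear subclass. By Theorem 3.2, there are two circuits with independent sums whose union $\Theta$ is a theta modulo $W$, say with $k\geq3$ classes. Then $\Theta$ is independent in $E$, and $L=W\cap\operatorname{span}\Theta$ is a plane.

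The sums of the $k$ circuits of $\Theta$ are pairwise independent vectors of $X\cap L$. Hence $L\subseteq X$, which rules out the star case.

In the full case, add two general vectors of $L$ to $\Theta$. The result is a theta in $X$ with $k+2$ classes, two of which are the new vectors. Its core has dimension $k\geq3$, contains $L$, and lies in $\operatorname{span}\Theta$. So the core is not contained in $W$. By Step 1, this contradicts the maximality of $W$.

Thus $E_s\cap W=\mathbb Cz_s$ with $z_s\in X$, and $X\cap E_s=Q_s\cup\mathbb Cz_s$. The squares of this set span a connected model, because $Q_s$ is connected modulo $z_s$ and spans $z_s$. This model inherits the hypothesis on thetas, so it is a block tree by induction. Gluing these block trees to the block on $W$ at the points $z_s$ gives $\mathcal L$. ∎

## 4. Tetrads

We next determine how the blocks of a toric model may meet.

**Theorem 4.1.** *A toric block tree is admissible. In a log-linear block tree, every joint lies in exactly two blocks.*

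A *separation* is a pair of subspaces $(U,U')$, each of dimension at least two, such that
$$U+U'=E,\qquad\dim(U\cap U')=1,\qquad\mathcal L\subseteq\mathbb S(U)+\mathbb S(U').$$
The last condition is equivalent to $X\subseteq U\cup U'$. Multiplication identifies $U\otimes U'$ with $UU'$, as it does whenever $\dim(U\cap U')\le1$.

For planes $P,P'\subseteq E$, the *tetrad* $\delta_{P,P'}$ is the $2\times2$ determinant of $K$ restricted to $P\times P'$. The next lemma is an analogue of the tetrad representation theorem for directed graphical models; see [14].

**Lemma 4.2.** *There are finitely many separations. The tetrad $\delta_{P,P'}$ vanishes on $Y$ if and only if $P\subseteq U$ and $P'\subseteq U'$ for some separation $(U,U')$.*

*Proof.* Let $\Sigma=\sum\theta_iv_i^2$ be invertible. The tetrad vanishes at $\Sigma^{-1}$ exactly when the map $(E/P')^*\to E/P$ induced by $\Sigma$ is singular. By the Cauchy–Binet formula, this holds for all $\theta$ exactly when no $n-2$ of the $v_i$ form a basis of both $E/P$ and $E/P'$.

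By the matroid intersection theorem [5], this happens exactly when the $v_i$ can be divided into two sets, with spans $V$ and $V'$, such that
$$\dim(P+V)+\dim(P'+V')\le n+1.$$
Neither set is empty, so connectedness gives $\dim V+\dim V'\ge n+1$. Hence $P\subseteq V$ and $P'\subseteq V'$, and $(V,V')$ is a separation.

Conversely, a separation divides the $v_i$ into two such sets. By the same count these sets span its two sides, which also proves finiteness. ∎

Now let $\mathcal L$ be toric. Its coordinates $p_j$ form a basis $\mathcal B$ of $\mathbb S(E)$, which we regard up to scaling. Their torus weights are distinct, since $Y$ lies in no hyperplane. So every eigenvector of the torus belongs to $\mathcal B$.

**Lemma 4.3.** *For each separation $(U,U')$ there are bases $\beta(U)$ of $U$ and $\beta(U')$ of $U'$ such that $xy\in\mathcal B$ for all $x\in\beta(U)$ and $y\in\beta(U')$.*

*Proof.* A nonzero quadric of rank at most four has the form $q_1q_2-q_3q_4$ with $q_i\in\mathbb S(E)$. If it vanishes on $Y$, then it vanishes at every $u^2$, so $q_1q_2=q_3q_4$ as polynomials in $u$. Unique factorization gives $q_1=ab$, $q_2=cd$, $q_3=ad$ and $q_4=cb$ for some $a,b,c,d\in E$. Thus the quadric is a tetrad.

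By Lemma 4.2, these quadrics form a finite union of irreducible projective families, one for each unordered separation. A tetrad determines the pair $\{P,P'\}$: its partial derivatives span $PP'$, whose zero set in $E^*$ is $P^\perp\cup P'^\perp$. As $\dim U+\dim U'=n+1$ for every separation, no family contains another. The families are therefore the irreducible components, and the connected torus preserves each of them.

It follows that the torus preserves $UU'\cong U\otimes U'$ and the Segre variety of rank-one forms on $U\times U'$. Hence it acts on $\mathbb P(U\otimes U')$ through $\mathrm{PGL}(U)\times\mathrm{PGL}(U')$. Choose an eigenbasis in each factor. ∎

**Lemma 4.4.** *Let $(U,U')$ and $(V,V')$ be separations with $V\subsetneq U'$ and $U\subseteq V'$. Then*
$$UU'\cap VV'=UV+(U\cap V)U'.\tag{4}$$
*Moreover, $V$ is spanned by a subset of $\beta(U')$, and $U\cap V$ by a subset of $\beta(U)$.*

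*Proof.* An adapted basis shows that $VV'=VE\cap V'E$, and we have $UU'\subseteq V'E$. So the left side of (4) is the kernel of $U\otimes U'\to\mathbb S(E/V)$. The images of $U$ and $U'$ in $E/V$ meet in dimension at most one. The kernel is therefore that of
$$U\otimes U'\to \big(U/(U\cap V)\big)\otimes \big(U'/V\big),$$
which proves (4).

By Lemma 4.3, this kernel is spanned by members of $\mathcal B$. So the nonzero images of the basis tensors $x\otimes y$ are independent. Both factors of the target are nonzero. Hence the nonzero images of $\beta(U)$ are independent, and so are those of $\beta(U')$. This proves the second assertion. ∎

*Proof of Theorem 4.1.* Fix a block, with span $W$. Each of its joints $z$ gives a separation $(E_z,N_z)$. Here $E_z$ is the span of everything attached to the block at $z$, and $N_z$ is the span of the remaining blocks, including $W$.

*Condition 1.* Let the block be full, with joints $z_1,\dots,z_k$. For $j\neq i$, Lemma 4.4 shows that $E_{z_j}$ is spanned by a subset of $\beta(N_{z_i})$. These subspaces meet pairwise in zero, so their sum is direct. Thus any $k-1$ of the joints are independent, and the joints are either independent or a circuit.

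In the second case, scale them so that $\sum z_i=0$, and put $M_i=E_{z_i}N_{z_i}$. Each $M_i$ is spanned by a subset of $\mathcal B$, so intersection distributes over their sums. For $y\in W$, equation (4) gives
$$z_1y=-\sum_{j>1}z_jy\ \in\ M_1\cap\sum_{j>1}M_j=\sum_{j>1}E_{z_1}E_{z_j}.$$
Hence $y\in W\cap\sum_{j>1}E_{z_j}=\operatorname{span}(z_2,\dots,z_k)$. The circuit spans $W$, so the block is closed.

*Condition 2.* Suppose that a joint $z$ of our block lies in at least three blocks. Divide the branches attached at $z$ into two nonempty groups, so that $E_z=E'+E''$ and $E'\cap E''=\mathbb Cz$. Apply Lemma 4.4 to $(U,U')=(N_z,E_z)$, first with $(V,V')=(E',N_z+E'')$ and then with $E'$ and $E''$ exchanged. We obtain
$$z\in\beta(N_z)\quad\text{and}\quad z\in\beta(E_z).\tag{5}$$

If the block is full and closed, then $N_z$ is the sum of the spaces $E_{z'}$ over its other joints $z'$. Each is spanned by part of $\beta(N_z)$, and none contains $z$. This contradicts (5).

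If the block is a star with circuit $z=z_0,z_1,\dots,z_d$, put $E_{z_i}=\mathbb Cz_i$ whenever $z_i$ is not a joint. For $1\le i<j\le d$, the pair $(E_{z_i}+E_{z_j},\sum_{l\ne i,j}E_{z_l})$ is a separation. By Lemma 4.4, each $E_{z_i}+E_{z_j}$ is spanned by part of $\beta(N_z)$. These spaces span $N_z$, and none contains $z$ because $d\ge3$. This again contradicts (5). So the block is open, and the block tree is admissible.

*The log-linear case.* Suppose again that $z$ lies in at least three blocks. By (5), $z^2$ is a toric coordinate. It belongs to $\mathcal L$, which is the row span of $A$. So every vector in $\ker A$ vanishes in this coordinate.

Now choose $x\in\beta(N_z)$ and $y\in\beta(E_z)$ different from $z$. The tetrad $K(z,z)K(x,y)-K(z,y)K(x,z)$ is a binomial in four distinct coordinates that vanishes on $Y$. Its exponent vector lies in $\ker A$ and involves $z^2$, a contradiction. ∎

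## 5. Toric Fiber Products

It remains to parametrize admissible block trees. We start with a standard Schur complement calculation, which for graphical models underlies the clique-sum formula of Sturmfels and Uhler [11].

**Lemma 5.1.** *Let $\mathcal L$ be glued from $\mathcal L_1$ and $\mathcal L_2$ at $z$. Let $K$ be a form with $K(z,z)\ne0$ whose restrictions $K_i$ to $E_i$ are nondegenerate. Then $K\in\mathcal L^{-1}$ if and only if $K_i\in\mathcal L_i^{-1}$ for $i=1,2$ and*
$$K(x,y)=K(x,z)K(z,y)/K(z,z)\qquad(x\in E_1,\ y\in E_2).\tag{6}$$
*Such forms are dense in $\mathcal L^{-1}$, and $\operatorname{rmld}(\mathcal L)=\operatorname{rmld}(\mathcal L_1)\operatorname{rmld}(\mathcal L_2)$.*

*Proof.* Equation (6) says that the $K$-orthogonal complements of $z$ in $E_1$ and $E_2$ are orthogonal. It holds on $\mathcal L^{-1}$ because $\mathcal L$ is block diagonal modulo $z$. Whenever it holds,
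$$K^{-1}=K_1^{-1}+K_2^{-1}-z^2/K(z,z).$$
Since $\mathbb S(E_1)\cap\mathbb S(E_2)=\mathbb Cz^2$, this lies in $\mathcal L$ exactly when each $K_i^{-1}$ lies in $\mathcal L_i$.

Extend $z$ to bases of $E_1$ and $E_2$ by vectors whose squares lie in $\mathcal L$. The identity matrix in the resulting basis of $E$ satisfies all the open conditions, which proves density.

The map $\mathcal L^{-1}\to\mathcal L^*$ is between varieties of equal dimension. So its general fiber is reduced and lies in this dense set. The condition $K-S^{-1}\in\mathcal L^\perp$ splits into the corresponding conditions on $K_1$ and $K_2$, with general data. Both prescribe the same nonzero value at $(z,z)$. Each pair of solutions therefore glues uniquely by (6). ∎

Let $\mathcal L$ be a connected toric rank-one model with coordinates $\mathcal B$. Call a nonzero $z\in X$ a *port* if $zE$ is spanned by members of $\mathcal B$, and multiplying these coordinates by a common nonzero scalar preserves $\mathcal L^{-1}$. Gluing at ports is a toric fiber product [13], and it extends the construction for trees in [2].

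**Proposition 5.2.** *A model glued from two connected toric rank-one models at a port $z$ of both is toric. All their ports not proportional to $z$ remain ports.*

*Proof.* Write the members of $\mathcal B_i$ in $zE_i$ as $zx$, where $x$ runs through a basis $\beta_i$ of $E_i$. Let $\mathcal B_i'$ consist of the other members. Since $\mathbb S(E)/E_1E_2=\mathbb S(E_1/z)\oplus\mathbb S(E_2/z)$, the set
$$\mathcal B=\mathcal B_1'\cup\mathcal B_2'\cup\{xy\mid x\in\beta_1,\ y\in\beta_2\}$$
is a basis of $\mathbb S(E)$. Given $K_i\in\mathcal L_i^{-1}$, define $K$ to agree with $K_i$ on $\mathcal B_i'$, and put
$$K(x,y)=K_1(z,x)\,K_2(z,y)\qquad(x\in\beta_1,\ y\in\beta_2).\tag{7}$$
The restriction of $K$ to $E_1$ is $K_1$ with its port coordinates multiplied by $K_2(z,z)$, and similarly for $E_2$. By Lemma 5.1, $K\in\mathcal L^{-1}$ for general $K_1,K_2$.

Conversely, a general $K\in\mathcal L^{-1}$ arises from its two restrictions after dividing the port coordinates of one of them by $K(z,z)$. So (7) gives a monomial parametrization.

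Let $z'\in E_1$ be another port. Then $zz'$ spans $zE_1\cap z'E_1$, so $z'\in\beta_1$ up to scaling. The space $z'E$ is spanned by $\mathcal B_1'\cap z'E_1$ together with the products $z'y$ for $y\in\beta_2$. Scaling these coordinates amounts to scaling $K_1$ at the port $z'$. ∎

**Remark 5.3.** For a direct sum of connected rank-one models, $Y=\prod Y_i$ is toric exactly when each $Y_i$ is. One direction is clear. For the other, let $V_i$ be the largest linear space with $Y_i+V_i=Y_i$. Linear symmetries of $Y$ preserve $\bigoplus V_i$, and $Y_i\cong V_i\times Y_i/V_i$. So we may assume that all $V_i$ vanish. Consider a linear vector field on the span of $Y$ that is tangent to $Y$. For $i\neq j$, its $(i,j)$ component maps $Y_j$ into every general tangent space of $Y_i$, hence into $V_i=0$. Thus a torus with a dense orbit on $Y$ acts on each factor separately, with a dense orbit.

We now prove the results stated in the introduction.

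*Proof of Theorem 1.4.* A connected toric rank-one model is an admissible block tree by Theorems 2.1, 3.1 and 4.1. For the converse, cut an admissible block tree at all joints of closed blocks. This leaves two kinds of pieces.

The first kind is a closed block, with circuit $z_0+\dots+z_d=0$. Use the coordinates $p_{ij}=-K(z_i,z_j)$ for $i<j$. For a full block they are free. For a star block, inverting $\sum\theta_iz_i^2$ gives $p_{ij}=\theta_i^{-1}\theta_j^{-1}/\sum_l\theta_l^{-1}$, so the variety is parametrized by $p_{ij}=t_it_j$. In both cases every $z_i$ is a port.

The second kind is a block tree of open blocks. Extend the joints of each block to a basis of its span. Together these vectors form a basis of the span of the piece, and we use their products as coordinates. By Lemma 5.1, the entries $K(x,y)$ with $x,y$ in a common block are free. Every other entry has the form
$$K(x,y)=\frac{K(x,z_1)K(z_1,z_2)\cdots K(z_s,y)}{K(z_1,z_1)\cdots K(z_s,z_s)},$$
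where $z_1,\dots,z_s$ are the joints between $x$ and $y$. This is the block graph model of [10]. Each basis vector that lies in only one block of the piece is a port.

By admissibility, every joint at which we cut lies in exactly two blocks, so it is a port on both sides. Proposition 5.2 shows that the model is toric.

Finally, a full block has reciprocal ML-degree one. A star block with $\dim W=d$ has reciprocal ML-degree $2^d-d-1$ by [2, Section 4]. Lemma 5.1 gives the formula. ∎

*Proof of Theorem 1.5.* Let $\mathcal L$ be log-linear. By Theorems 1.4 and 4.1, it is an admissible block tree in which every joint lies in two blocks. Extend the joints of each open block to a circuit spanning that block. Now every block carries a circuit. Working along the tree, scale these circuits so that each sums to zero and each joint has opposite signs in its two circuits.

The circuit vectors that are not joints span $E$, sum to zero, and number $n+1$. So we may take them to be $e_0,\dots,e_n$. Let $T$ have these vectors as leaves, the blocks as internal vertices, and the joints as internal edges. Then $\mathcal L=\mathcal L_{T,F}$, where $F$ is the set of full blocks.

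Conversely, consider $\mathcal L_{T,F}$. Use the circuit coordinates of the previous proof at every internal vertex, and glue by (7). This parametrizes $p_{ij}=-K(e_i,e_j)$ by the product of the block coordinates along the path from $i$ to $j$. The exponent matrix $A$ has two kinds of rows. A branch $I$ at a vertex outside $F$ gives the linear form
$$\sum_{i\in I,\ j\notin I}p_{ij}=K(e_I,e_I).$$
Two distinct branches $I,J$ at a vertex in $F$ give
$$\sum_{i\in I,\ j\in J}p_{ij}=-K(e_I,e_J).$$
These forms span $\mathcal L_{T,F}$, so $\mathcal L_{T,F}^\perp=\{A\mathbf p=0\}$. ∎

*Proof of Corollary 1.6.* We begin with (b). Here $E$ consists of the vectors with coordinate sum zero, indexed by the vertices of the graph, and the $v_i$ are the edge vectors. Cycles of length at least four give star blocks, complete graphs give full blocks, and gluing graphs along an edge glues their models.

Conversely, suppose that the model is glued from block trees on $E_1$ and $E_2$ at $z$. Since $z^2$ is a weighted Laplacian of the graph, the support of $z$ is a clique. The edge vectors of this clique span a subspace of $X\subseteq E_1\cup E_2$, say a subspace of $E_1$.

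As in Lemma 4.2, $E_2$ is spanned by the edge vectors it contains. Because $z\in E_2$, two vertices of the support of $z$ are joined by a path of such edges. The clique edge between them then lies in $E_1\cap E_2$, so $z$ is a multiple of an edge vector. The two sides are therefore Laplacian models of 2-connected graphs that share only this edge and its endpoints.

Repeating the argument reduces the graph to blocks, which are cycles or complete graphs by a dimension count. Edge vectors are independent exactly when they form a forest. They form a spanning circuit exactly when they form a Hamiltonian cycle. So (b) follows from Theorem 1.4.

For (a), the case of one vertex is trivial. Otherwise, the graphical model is the Laplacian model of the cone over the graph, which is 2-connected. The apex is adjacent to all other vertices, so it lies on every glued edge. Hence all pieces are complete, and the glued edges in each piece form a forest. Such a decomposition exists exactly when the original graph is a block graph. ∎
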